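# Basic information theorem for preferential attachment networks with hidden fitness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fitness preferential attachment networks with finitely many colours, positive affine weights and $m$ edges per vertex, when the order of arrival is observed but the colours are not. We prove a large deviation bound for the information that the graph carries about the colours. From it we deduce the asymptotic equipartition property $-\log P(G_n)=m\log n!-n\Phi+o(n)$. The constant $\Phi$ is given by the reconstruction problem on the local limit tree, whatever the number of colours and the strength of their interaction. For $m\ge2$, one code that does not know the parameters attains this length in nearly linear time, provided the model is symmetric or satisfies a separation condition. In the symmetric model with $m\ge2$ and any number of colours, tree reconstruction is the exact threshold for recovering the colour classes. There the optimal accuracy is reached in nearly linear time, in some cases below the Kesten–Stigum bound.

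**Keywords:** Asymptotic equipartition property, large deviation bound, preferential attachment, hidden colours, reconstruction on trees, universal coding.

## 1. Introduction

This paper proves an asymptotic equipartition property (AEP) for fitness preferential attachment (P.A.) networks whose fitnesses are hidden. The AEP gives the number of bits needed to store a typical network.

In a fitness P.A. network each new vertex receives a colour. It then links to older vertices with probabilities that depend on their degrees and on both colours. A data set such as a citation network records the links and the order of arrival, but usually not the colours. The probability of the recorded graph is therefore a sum over all colourings. With two or more links per vertex, this sum is the partition function of a spin system on a graph with many cycles. For sequences, the corresponding problem is the entropy of a hidden Markov chain (Blackwell, 1957).

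An information theory for these networks was proposed in (Doku-Amponsah, Mettle and Narh-Ansah, 2013), for trees with visible colours. The statement there lacks the leading term $\log n!$, because the proof treats $n^{-1}\log(n-1)!$ as negligible. We use their weight functions, without their condition that $\gamma+\beta$ be constant, and none of their results. For P.A. graphs without colours the entropy was studied in (Łuczak, Magner and Szpankowski, 2019).

For weights of product form, (Jordan, 2013) found the limiting degree distributions. In that model (Hajek and Sankagiri, 2019) derived a message passing algorithm for hidden colours under an independence assumption. They also proposed starting it by an exhaustive search over a few early vertices. Exact recovery of the colours of vertices of large logarithmic degree is studied in (Wang and Wang, 2026). We know of no earlier determination of the entropy or the mutual information in these models.

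For the sparse stochastic block model, mutual information formulas were proved in the disassortative case (Coja-Oghlan et al., 2018), for two symmetric communities (Yu and Polyanskiy, 2023), and for strong or weak signals (Gu and Polyanskiy, 2023). The last two rest on uniqueness of a belief propagation fixed point, and Gu and Polyanskiy show that uniqueness can fail. In the block model, reconstruction on the limit tree does not in general imply recovery in the graph. Moreover, recovery below the Kesten–Stigum bound is conjectured to be computationally hard (Decelle et al., 2011).

We show that growing networks behave differently. Theorems 2.1 and 3.1 give the mutual information and the AEP for every positive affine weight function. The answer is always determined by tree reconstruction, that is, by the most informative fixed point. For $m\ge2$, Theorem 3.2 attains the entropy by an efficient universal code in separating and in symmetric models. Theorem 3.3 gives the recovery threshold in the symmetric model.

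The main step is a balance identity for the Bethe free energy, in the spirit of the area theorem of (Méasson, Montanari and Urbanke, 2008). Such an identity can fail when the messages jump as information is added. Our new observation is that the scale invariance of a growing network rules out jumps. The effect resembles threshold saturation in spatially coupled codes (Kudekar, Richardson and Urbanke, 2013), with the oldest vertices as the known boundary. The device of revealing an initial segment comes from (Birch, 1962).

## 2. Large deviation bound for P.A. networks with hidden fitness

Fix a finite alphabet $\mathcal X$, a law $\mu$ on $\mathcal X$ with all $\mu_a>0$, an integer $m\ge1$, and weights
$$f(k,a,b)=\gamma(a,b)k+\beta(a,b),\qquad \gamma(a,b)>0,\quad\beta(a,b)>0 .$$
The network grows as follows.

* Vertices $1,2,\dots$ receive independent colours $X_1,X_2,\dots$ with law $\mu$.
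* For $t\ge1$, vertex $t+1$ has $m$ numbered slots. Given the past and $X_{t+1}=b$, each slot independently points to $v\le t$ with probability $f(d_v(t),X_v,b)/Z_t(b)$. Here $d_v(t)$ is the in-degree of $v$ at time $t$, and $Z_t(b)=\sum_{v\le t}f(d_v(t),X_v,b)$.

An edge goes from a *child* to a *parent*. Let $J_t$ be the ordered list of parents of $t$. Put $G_n=(J_2,\dots,J_n)$ and $X^n=(X_1,\dots,X_n)$. Logarithms are natural.

For a probability vector $y$ on $\mathcal X$ put
$$z_b(y)=\sum_a\big(m\gamma(a,b)y_a+\beta(a,b)\mu_a\big),\qquad M_a(y)=\sum_b\mu_b\frac{m\gamma(a,b)y_a+\beta(a,b)\mu_a}{z_b(y)} .$$
By Lemma 4.1, $M$ has a unique fixed point $y^*$. With $z_b=z_b(y^*)$ define
$$w_k(a,b)=\frac{f(k,a,b)}{z_b},\qquad \lambda_k(a)=m\sum_b\mu_bw_k(a,b)=\Gamma_ak+B_a,\qquad W_k(a,b)=\frac{m\,w_k(a,b)}{\lambda_k(a)} .$$

We next define a coloured version of the Pólya point tree of (Berger et al., 2014). Each vertex has a birth time in $(0,\infty)$, a colour and $m$ slots. The *time* of an edge is the birth time of its child. Its *rank* is the number of earlier in-edges of its parent. The following choices are made independently and recursively.

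* After its birth, a vertex of colour $a$ with $k$ in-edges gains another at time $u$ at rate $\lambda_k(a)/u$.
* The child that sends this edge has colour $b$ with probability $\mu_bW_k(a,b)$, and uses a uniformly chosen slot.
* Each unused slot of a vertex of colour $b$ born at time $u$ leads to a new parent. Consider a vertex born uniformly in $(0,u)$ with colour law $\mu$ and run until time $u$. The parent's history up to $u$ has density $w_k(a,b)$ with respect to the history of this vertex, where $a$ is its colour and $k$ its in-degree. The parent then receives the edge and continues by the first rule.

Let $\mathbf P^u$ be the law of the tree whose root $o$ is born at time $u$ with colour law $\mu$, and let $\mathbf P=\int_0^1\mathbf P^u\,du$. The construction is *scale invariant*: multiplying all times by $c$ maps $\mathbf P^u$ to $\mathbf P^{cu}$.

Under $\mathbf P$, let $T$ be the component of $o$ among the vertices born by time $1$, and let $d$ be the in-degree of $o$ in $T$. Let $\mathcal T_R$ be generated by $T$, its birth times, and the colours at distance at least $R$ from $o$. Put $\mathcal T=\bigcap_R\mathcal T_R$.

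Write $\Lambda(x)=x\log x$. For a $\sigma$-field $\mathcal G$ that determines $d$, put
$$w_{\mathcal G}(b)=\mathbf E[w_d(X_o,b)\mid\mathcal G],\qquad S_{\mathcal G}=\sum_b\mu_b\prod_{i=1}^mw^{(i)}_{\mathcal G}(b),\qquad\Phi(\mathcal G)=\mathbf E\,\Lambda(S_{\mathcal G}),$$
where the $w^{(i)}_{\mathcal G}$ are independent copies of $w_{\mathcal G}$. Our two constants are
$$\Phi=\Phi(\mathcal T)=\lim_{R\to\infty}\Phi(\mathcal T_R),\qquad\Psi=m\sum_b\mu_b\,\mathbf E\,\Lambda\big(w_d(X_o,b)\big).$$

**Theorem 2.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\Big\{\Big|\frac1n\log\frac{P(G_n\mid X^n)}{P(G_n)}-(\Psi-\Phi)\Big|>\varepsilon\Big\}\le e^{-cn}.$$
*In particular the mutual information satisfies $I(X^n;G_n)/n\to\Psi-\Phi$.*

## 3. Basic information theorem for P.A. networks with hidden fitness

**Theorem 3.1.** *For every model of Section 2,*
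$$\frac1n\big(-\log P(G_n)-m\log n!\big)\longrightarrow-\Phi\qquad\text{almost surely and in }L^1 .$$

Thus the uncoloured network takes $(m\log n!-n\Phi)/\log2+o(n)$ bits to store.

Call the model *separating* if no two of the random variables
$$\Xi_a=m\sum_b\mu_b\frac{\gamma(a,b)}{z_b}\,w_{\mathcal T}(b),\qquad a\in\mathcal X,$$
are almost surely equal. Since $\mathbf E\,\Xi_a=\Gamma_a$, this holds whenever the degree growth exponents $\Gamma_a$ are distinct.

Call the model *symmetric* if $\mu$ is uniform on $q\ge2$ colours and
$$f(k,a,b)=(k+\beta)\big(1-\theta+\theta q\,1\{a=b\}\big),\qquad\beta>0,\quad-\tfrac1{q-1}<\theta<1,\quad\theta\ne0 .$$

**Theorem 3.2.** *Let $m\ge2$. There is a prefix code for $G_n$, depending only on $m$ and $n$, whose encoder and decoder use $O(n\log^3n)$ arithmetic operations, with the following property. For every separating model and every symmetric model, its length is almost surely $(m\log n!-n\Phi)/\log2+o(n)$ bits.*

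We make no efficiency claim for the remaining models.

In the symmetric model $z_b=m+\beta$, and the law of the uncoloured tree does not depend on $q$ or $\theta$. Given that tree, the colours spread along edges with transition matrix $\theta1\{a=b\}+(1-\theta)/q$. Let $\nu=\mathbf P(X_o=\cdot\mid\mathcal T)$, and let $\nu'$ be an independent copy. We say that *reconstruction holds* if $\nu$ is not almost surely uniform. The *risk* of an estimator $A$, computed from $G_n$, is
$$\mathbb E\,\frac1{n^2}\sum_{u,v\le n}\big(A(u,v)-1\{X_u=X_v\}\big)^2 .$$

**Theorem 3.3.** *Consider the symmetric model with $m\ge2$.*

1. *The entropy of $G_n$ is less than for $\theta=0$ by $cn+o(n)$, where $c>0$ if reconstruction holds and $c=0$ otherwise.*
2. *The minimal risk converges to $1/q-\mathbf E\langle\nu,\nu'\rangle^2$. This is below the trivial value $1/q-1/q^2$ if and only if reconstruction holds.*
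3. *Given $q,\theta,\beta$, one can compute in $O(n\log^3n)$ operations vectors $\hat\nu_1,\dots,\hat\nu_n$ such that the risk of $A(u,v)=\langle\hat\nu_u,\hat\nu_v\rangle$ has the same limit.*

By part 1, the entropy is not determined by the local limit of the observed graph.

For $\beta>m$, the mean offspring operator of the tree has spectral radius
$$\varrho=\frac{2\big(m\beta+\sqrt{m(m-1)\beta(\beta+1)}\big)}{\beta-m},$$
see (Hazra, van der Hofstad and Ray, 2023, Theorem 2.5). The Kesten–Stigum bound is $\theta^2\varrho=1$. On the $m$-ary tree with $m\theta>1$, reconstruction holds for all large $q$ (Mossel, 2001). The ancestors of $o$ form such a tree. So for $m=20$, $\beta=40$, $\theta=1/15$ and large $q$, recovery succeeds in nearly linear time although $\theta^2\varrho<0.72$.

## 4. Proof of Theorems 2.1 and 3.1

Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on the model. An event is *overwhelming* if its complement has exponentially small probability in the size of the network, at a rate that may depend on all fixed parameters. We write $\mathcal F_t=\sigma(G_t,X^t)$. We often use that $w_k(a,b)/(k+1)$ and $W_k(a,b)$ lie between positive constants.

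### 4.1 Dynamics of the normalising sums

**Lemma 4.1.** *The map $M$ has a unique fixed point. For every $\varepsilon>0$, the event $\max_b|Z_n(b)/n-z_b|\le\varepsilon$ is overwhelming.*

**Proof.** Brouwer's theorem gives a fixed point $y^*$. It is positive because $M_a\ge c$. We show that $\sum_ay_a^*\log(y_a^*/y_a)$ decreases strictly along $\dot y=M(y)-y$ away from $y^*$. With $r_a=y_a/y_a^*$, its derivative is $1-\sum_aM_a(y)/r_a$.

Fix $b$. Let $E_b$ denote averaging over $a$ with the probabilities $(m\gamma(a,b)y_a^*+\beta(a,b)\mu_a)/z_b$. Replacing $y^*$ by $y$ multiplies the numerator by $\rho_a=e_ar_a+1-e_a$, where $0<e_a<1$ depends on $b$. Hence
$$\sum_a\frac{M_a(y)}{r_a}=\sum_b\mu_b\frac{E_b[\rho/r]}{E_b\rho},\qquad\sum_b\mu_bE_br=1 .$$
Put $x=2-E_br$. It suffices to show that $E_b[\rho(1/r-x)]>0$ unless $r\equiv1$. This is clear for $x\le0$. For $x>0$,
$$E_b[\rho(1/r-x)]=(1-x)^2+E_b\Big[(1-e)\Big(\big(r^{-1/2}-\sqrt{xr}\big)^2-(1-\sqrt x)^2\Big)\Big].$$
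Since $(1-x)^2\ge(1-\sqrt x)^2$, this is positive unless $x=1$ and $r\equiv1$.

After unit time every solution lies in a fixed compact subset of the open simplex. So solutions converge to $y^*$, uniformly in the starting point, and $y^*$ is unique.

Let $y_t(a)$ be the fraction of edges of $G_t$ whose parent has colour $a$. The increment $y_{t+1}-y_t$ is $O(1/t)$. Its conditional mean is $t^{-1}(M(y_t)-y_t+o(1))$ as the colour frequencies approach $\mu$. By the inequalities of Azuma and Gronwall, on $[\delta n,n]$ the process overwhelmingly follows the differential equation in logarithmic time, to any fixed accuracy. Now take $\delta$ small. ∎

The fixed point equation reads $my_a^*(1-\Gamma_a)=\mu_aB_a$, so $\Gamma_a<1$. At logarithmic age $\tau$, a vertex of colour $a$ has mean in-degree $B_a(e^{\Gamma_a\tau}-1)/\Gamma_a$ and second moment $O(e^{2\Gamma_a\tau})$. The logarithmic age of $o$ at time $1$ is standard exponential. Therefore $\mathbf E[d;X_o=a]=my_a^*$, and
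$$\mathbf Ed=m,\qquad\mathbf E\,w_d(X_o,b)=1,\qquad\mathbf Ed^p<\infty\ \text{ for some }p>1 .\tag{1}$$
In particular the parent rule of Section 2 defines a probability law, and $\Phi$ and $\Psi$ are finite.

### 4.2 The empirical neighbourhood measure

The *$R$-ball* of a vertex consists of the vertices within distance $R$, with their colours, connecting edges and slots, birth times, and the times of all their in-edges. In $G_n$ we divide times by $n$, and call the ball *tree-like* if these in-edges form a tree.

A function $F$ of the $R$-ball is *regular* if it is almost everywhere continuous in the times and $|F|\le C_F(d+1)$. On balls that are not tree-like, $F$ may take any values obeying this bound.

**Lemma 4.2.** *For regular $F$ and $\varepsilon>0$, the event $\big|n^{-1}\sum_{v\le n}F(G_n,v)-\mathbf EF\big|\le\varepsilon$ is overwhelming.*

**Proof.** We use the differential equation method (Wormald, 1995). A *pattern* is a finite directed tree in which some leaves that send an edge are called outer, and all other vertices inner. Inner vertices have prescribed colours, and their out-edges have prescribed slots. Each vertex has a closed time interval in $(0,1)$. These intervals are disjoint, and children come after parents.

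A *copy* in $G_t$ is an embedding that respects these data, with times divided by $n$, in which inner vertices have no further in-edges. Let $N_\tau(t)$ count the copies of the pattern $\tau$. A copy can be traced from any of its vertices along prescribed slots and ranks, with at most $m$ choices at the start. So each vertex lies in $O_\tau(1)$ copies, and $N_\tau$ has bounded increments.

Removing the youngest vertex, whose interval we call $D_\tau$, splits $\tau$ into patterns $\tau_1,\dots,\tau_l$, where $l\ge0$. Counting the copies created and destroyed in one step gives
$$\mathbb E[N_\tau(t+1)-N_\tau(t)\mid\mathcal F_t]=1\{\tfrac{t+1}n\in D_\tau\}\,c_\tau\prod_{i\le l}\frac{N_{\tau_i}(t)}t-\frac{N_\tau(t)}t\sum_{v\text{ inner}}\lambda_{d_v}(X_v),$$
up to an error $O_\tau(1/n+\max_b|Z_t(b)/t-z_b|)$. If the youngest vertex is inner and has colour $b$, then $c_\tau=\mu_b\prod_iw_{k_i}(a_i,b)$. If it is outer, then $c_\tau=\lambda_{k_1}(a_1)$. Here $k_i$ and $a_i$ are the ranks and parent colours of its edges.

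By induction on the pattern, Lemma 4.1, and the inequalities of Azuma and Gronwall, $N_\tau(t)/n$ overwhelmingly stays close to the solution of the limiting equations. At $t=n$ that solution is the integral over the intervals of
$$\prod_{v\text{ inner}}\mu_{X_v}\exp\Big(-\int_{x_v}^1\lambda_{d_v(u)}(X_v)\frac{du}u\Big)\prod_{e\text{ from inner}}\frac{w_{k_e}(a_e,b_e)}{u_e}\prod_{e\text{ from outer}}\frac{\lambda_{k_e}(a_e)}{u_e}.\tag{2}$$
Here $x_v$ is a birth time, and $e$ has time $u_e$, rank $k_e$, parent colour $a_e$ and child colour $b_e$. When the pattern describes an $R$-ball, (2) is its density under $\mathbf P$.

Finally choose finitely many disjoint ball patterns, on each of which $F$ oscillates by at most $\delta$, and which carry all but $\delta$ of $\mathbf E(d+1)=m+1$. Since $\sum_v(d_v(n)+1)\le(m+1)n$, the remaining vertices overwhelmingly satisfy $\sum(d_v(n)+1)\le2\delta n$. Take $\delta$ small. ∎

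Formula (2) shows that, given the uncoloured ball, the colours form a Markov field. Also,
$$\lambda_k(a)\cdot\mu_bW_k(a,b)=m\mu_bw_k(a,b),$$
so an edge has the same intensity whether it is generated from its parent or from its child. Thus, for integrable functions $F$ of a tree with a marked edge,
$$\mathbf E\sum_{e\text{ into }o,\ u_e\le1}F(e)=\mathbf E\sum_{e\text{ out of }o}F(e).\tag{3}$$

### 4.3 Messages on the limit tree

Fix $h\in(0,1)$ and an integer $N\ge1$. For $j\ge0$ put
$$s=e^{-Nh},\qquad t_j=\min\{1,se^{jh}\},\qquad s_j=t_{\max\{j-N,0\}} .$$
At *stage* $j$ we see the network up to time $t_j$ and the colours up to time $s_j$. During the first $N$ stages the network grows. During the next $N$ the colours are revealed. In one stage neither $t_j$ nor $s_j$ increases by more than a factor $e^h$.

The stage-$j$ *record* of a vertex consists of its birth time, its in-edge times up to $t_j$, and its colour if it was born by $s_j$. The record is empty if the vertex was born after $t_j$.

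Deleting an edge, and its entry in the parent's record, leaves two *branches*, rooted at its endpoints. We use two definitions of the stage-$j$ *report* of a branch.

* $(-)$ The report consists of the stage-$j$ record of the root of the branch, and the stage-$(j-1)$ reports of the sub-branches attached to it by edges of time at most $t_{j-1}$. For $j=0$ it is the record alone.
* $(+)$ Take the component of the root of the branch among the vertices born by $t_j$, with all stage-$j$ records and all colours at distance at least $R$. The report is the intersection over $R$ of the resulting $\sigma$-fields.

Both reports increase with $j$, and the second contains the first. The first has depth at most $j$, and it reveals the colours of all its vertices at depth $j$. Where no sign is shown, a statement applies to each definition.

Consider an out-edge of the root under $\mathbf P^u$. Its two branches are independent given the child's colour, which has law $\mu$. Let $\xi_j$ and $\zeta_j$ be the posterior laws of that colour given the stage-$j$ reports of the parent branch and of the child branch, respectively. The same functions of the branches define these *messages* on every edge of time $u$. Any posterior from the parent branch is an average of vectors $(\mu_bW_k(a,b))_b$, so its entries are at least $c$. Hence
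$$K(\xi,\zeta)=\log\sum_b\frac{\xi(b)\zeta(b)}{\mu_b}$$
is bounded and smooth on the relevant set. It vanishes if either argument is $\mu$.

For a vertex $v$, let $\ell(a)$ be the likelihood of its record if its colour is $a$. Given incoming messages, put
$$V=\sum_a\mu_a\frac{\ell(a)}{\ell(X_v)}\prod_{e\text{ out of }v}\frac{\xi_e(a)}{\mu_a}\prod_{e\text{ into }v}\sum_bW_{k_e}(a,b)\zeta_e(b).\tag{4}$$
An unobserved branch has message $\mu$ and contributes the factor $1$. By Bayes' formula, the posterior of $X_v$ is proportional to the summand.

Let $\nu$ be this posterior when the incoming message on $e$ is replaced by $\mu$, where $e$ is an edge present at the stage of the record. The outgoing message on $e$ is $\nu$ if $v$ is the child. It is $b\mapsto\mu_b\sum_a\nu(a)W_{k_e}(a,b)$ if $v$ is the parent. In both cases
$$\log V-\log V\big|_{\text{incoming message on }e\text{ replaced by }\mu}=K(\xi,\zeta),\tag{5}$$
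where $\xi,\zeta$ are the incoming and outgoing messages on $e$, in the appropriate order. Letting $R\to\infty$ shows that the $(+)$ messages of a given stage satisfy this recursion among themselves.

Write $\xi\preceq\xi'$ if $\mathbf E^u[\xi'\mid\xi]=\xi$. For two posteriors this holds whenever $\xi$ can be computed from the data defining $\xi'$. It implies $\mathbf E^u|\xi'-\xi|^2=\mathbf E^u|\xi'|^2-\mathbf E^u|\xi|^2$.

A message is *intermediate at stage $j$* if it is computed from a record and incoming messages that each belong to stage $j-1$ or $j$. The choice may depend on the record. For both definitions, intermediate messages satisfy
$$\xi_{j-1}\preceq\tilde\xi\preceq\xi_{j+1},\qquad\zeta_{j-1}\preceq\tilde\zeta\preceq\zeta_{j+1}.\tag{6}$$

Let $\omega(h)$ be the supremum, over $|\log(u'/u)|\le h$, of the total variation distance between the laws of the pair (child's colour, parent branch) under $\mathbf P^u$ and $\mathbf P^{u'}$.

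**Lemma 4.3 (no jumps).** *We have $\omega(h)\to0$ as $h\to0$. For all $N$, $j$ and $u$,*
$$\mathbf E^u|\xi_{j+1}|^2-\mathbf E^u|\xi_j|^2\le C\omega(h).$$

**Proof.** Let $u'=ue^{-x}$ with $0\le x\le h$. Consider the event that the parent was born before $u'$ and has no other in-edge in $[u',u]$. On it, the two laws have density ratio $e^{-x+x\Gamma_a}$, where $a$ is the parent's colour. Its $\mathbf P^{u'}$-probability is at least $\mathbf E^{u'}e^{-h\lambda_{k+1}(a)}$, where $k$ is the rank. This bound does not depend on $u'$ and tends to $1$. So $\omega(h)\to0$.

Form the stage-$j$ report with every $s_i$ and $t_i$ multiplied by $e^h$, and let $\xi'$ be the resulting posterior. In case $(+)$ this dilated report contains the stage-$(j+1)$ report. In case $(-)$ it contains that report down to depth $j$, together with all colours at depth $j$. Given these, the last level is irrelevant. In both cases, scale invariance gives
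$$\mathbf E^u|\xi_{j+1}|^2\le\mathbf E^u|\xi'|^2=\mathbf E^{ue^{-h}}|\xi_j|^2 .$$
Now $\mathbf E^u|\xi_j|^2=\sup_g\mathbf E^u[2g(X_o)-|g|^2]$, where $g$ ranges over probability vectors that are functions of the report. This supremum changes by at most $C\omega(h)$ when $u$ is replaced by $ue^{-h}$. ∎

**Lemma 4.4.** *Let $\xi\preceq\xi'$ be posteriors from the parent branch and $\zeta\preceq\zeta'$ posteriors from the child branch. Then*
$$\big|\mathbf E^u[K(\xi',\zeta')-K(\xi,\zeta')-K(\xi',\zeta)+K(\xi,\zeta)]\big|\le C\,\mathbf E^u|\xi'-\xi|^2\;\mathbf E^u|\zeta'-\zeta|^2 .$$

**Proof.** The joint law of $(\xi,\zeta)$ has density $e^{K(\xi,\zeta)}$ with respect to the product of its marginals. The same holds for the other three pairs. So we may make the branches independent and replace $K$ by $Ke^K$, which has bounded derivatives. Apply Taylor's formula with second-order integral remainder in each argument. The first-order terms have mean zero, and the remainder is at most $C|\xi'-\xi|^2|\zeta'-\zeta|^2$. ∎

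### 4.4 The entropy balance

Let $\mathcal G_j$ be generated by the stage-$j$ record of $o$ and the stage-$j$ reports of the branches attached to $o$ by edges of time at most $t_j$. Let $\nu_j$ be the posterior of $X_o$ given $\mathcal G_j$.

For $j\le N$, condition on $x_o\le t_j$ and divide all times by $t_j$. Then $\mathcal G_j$ becomes a $\sigma$-field on $T$ that depends only on $h$ and $j$. In this sense put $\Phi_j=\Phi(\mathcal G_j)$. Define
$$I=\sum_{j<N}(t_{j+1}-t_j)(\Psi-\Phi_j),\qquad U=\sum_{j=N}^{2N-1}\mathbf E\big[-\log\nu_j(X_o);\ s_j<x_o\le s_{j+1}\big].$$

**Lemma 4.5.** *There is a positive $\delta(h)$, independent of $N$ and tending to $0$ with $h$, such that for both signs*
$$|I^\pm+U^\pm-H(\mu)|\le Cs+\delta(h),$$
*where $H(\mu)$ is the entropy of $\mu$.*

**Proof.** Here $o(1)$ refers to $h\to0$ and is uniform in $N$ and $j$. Let $V_{i,j}$ be (4) at $o$, with the stage-$i$ record and the stage-$j$ messages. Edges later than $t_j$ carry the message $\mu$. We pass from $V_{0,0}$ to $V_{2N,2N}$ by updating the record and the messages in turn.

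Put $\lambda=\lambda_d(X_o)$ and, on the rescaled tree, $\hat\lambda_j=\mathbf E[\lambda\mid\mathcal G_j]$. Let
$$L=m\,\mathbf E\Lambda(\lambda/m),\qquad L_j=m\,\mathbf E\Lambda(\hat\lambda_j/m).$$

*The end points.* For an edge $e$ write $W_e=W_{k_e}(a_e,b_e)$. The parent rule gives $m\mathbf E^u\log W_e=\Psi-L$. At stage $2N$ all colours are known and $V_{2N,2N}=\mu_{X_o}\prod_{e\ni o}W_e$. Also $V_{0,0}=1$ unless $x_o\le s$. By (3),
$$\mathbf E\log V_{2N,2N}-\mathbf E\log V_{0,0}=-H(\mu)+2(\Psi-L)+O(s).\tag{7}$$

*Record updates.* For $j\ge N$, the terms $\mathbf E\log(V_{j+1,j}/V_{j,j})$ sum to $-U$. For $j<N$,
$$\frac{V_{j+1,j}}{V_{j,j}}=\sum_a\nu_j(a)\frac{R(a)}{R(X_o)},$$
where $R(a)$ is the likelihood under colour $a$ of the in-edge times in $(t_j,t_{j+1}]$.

Suppose $x_o\le t_j$ and $o$ has $k$ in-edges at time $t_j$. The logarithm of this ratio has mean absolute value at most $Ch(k+1)$. For fixed $k$ we distinguish three cases.

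* With no new edge, the logarithm is $h(\lambda-\hat\lambda_j)+O_k(h^2)$. This contributes $O_k(h^2)$ to the mean.
* One new edge has probability $h\lambda+O_k(h^2)$ and gives $\log(\hat\lambda_j/\lambda)+O_k(h)$.
* Two or more new edges contribute $O_k(h^2)$.

The law of $k$ does not depend on $j$ and has finite mean. So the conditional mean is $-h(L-L_j+o(1))$. Roots born in $(t_j,t_{j+1}]$ contribute $O(h)(t_{j+1}-t_j)$. All record updates together give
$$-U-\sum_{j<N}(t_{j+1}-t_j)(L-L_j)+o(1).\tag{8}$$

*Message updates.* To pass from $V_{j,j-1}$ to $V_{j,j}$, update the messages one at a time: first the out-edges in order of slot, then the in-edges in order of time. By (3), we may collect the contributions from both ends of an out-edge of $o$. Let its time be $u$.

If $u\le t_{j-1}$, then by (5) the contribution at stage $j$ is
$$K(\xi_j,\tilde\zeta)-K(\xi_{j-1},\tilde\zeta)+K(\tilde\xi,\zeta_j)-K(\tilde\xi,\zeta_{j-1}),$$
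with intermediate $\tilde\xi$ and $\tilde\zeta$. Replace $\tilde\zeta$ by $\zeta_{j-1}$. Replace $\tilde\xi$ first by $\xi_{j-1}$ and then by $\xi_j$. The expression becomes $K(\xi_j,\zeta_j)-K(\xi_{j-1},\zeta_{j-1})$. By (6) and Lemmas 4.3 and 4.4, its mean changes by at most
$$C\omega(h)\big(\mathbf E^u|\zeta_{j+1}|^2-\mathbf E^u|\zeta_{j-1}|^2\big).$$
These errors sum to $O(\omega(h))$, however many stages there are.

If $t_{j-1}<u\le t_j$, the contribution at stage $j$ is $K(\tilde\xi,\zeta_j)+K(\xi_j,\tilde\zeta)$. By (6) and Lemma 4.3, the first term is $K(\xi_j,\zeta_j)+o(1)$ in mean. Together with the later stages it telescopes to $K(\xi_{2N},\zeta_{2N})=\log W_e$. Edges with $u\le s$ contribute nothing. So these terms total $\Psi-L+O(s)+o(1)$.

It remains to sum $K(\xi_j,\tilde\zeta)$ over the $m$ slots of a root born at $u\in(t_{j-1},t_j]$. By (5) the sum is
$$\log\sum_b\nu(b)\prod_{i=1}^m\frac{\xi_j^{(i)}(b)}{\mu_b},$$
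where $\nu$ is the posterior given the root's record alone. We make three changes, each costing $o(1)$ in mean.

* Replace $\nu$ by $\mu$, using $\mathbf E^u|\nu-\mu|=O(h)$.
* Replace $\xi_j$ by the intermediate message whose record and incoming messages all belong to stage $j-1$, using Lemma 4.3.
* Replace $u$ by $t_{j-1}$. This changes the joint law, and hence the posteriors in mean, by $O(\omega(h))$.

Now, given the child's colour $b$, the data from each parent have density $w_{\mathcal G_{j-1}}(b)$ with respect to the data of a uniformly born root. The messages are therefore $\mu_bw_{\mathcal G_{j-1}}(b)/(\hat\lambda_{j-1}/m)$. The mean of the sum is
$$\mathbf E\Big[S_{\mathcal G_{j-1}}\log\frac{S_{\mathcal G_{j-1}}}{\prod_i(\hat\lambda^{(i)}_{j-1}/m)}\Big]=\Phi_{j-1}-L_{j-1}.$$
All message updates together give
$$\Psi-L+\sum_{j<N}(t_{j+1}-t_j)(\Phi_j-L_j)+O(s)+o(1).\tag{9}$$
Equate (7) with the sum of (8) and (9). The $L_j$ cancel, and $\sum_{j<N}(t_{j+1}-t_j)=1-s$. The lemma follows. ∎

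### 4.5 Proof of Theorem 2.1 by change of measure

*Predicting the edges.* Fix a cube $\mathcal K=[c,C]^{\mathcal X}$ that contains all vectors $w_k(a,\cdot)/(k+1)$. At time $t$ put $\phi_v=w_{d_v}(X_v,\cdot)/(d_v+1)$. Given $\mathcal F_t$-measurable *scores* $g_v\in\mathcal K$, define
$$Q_t(v_1,\dots,v_m)=\sum_b\mu_b\prod_{i=1}^m\frac{(d_{v_i}+1)g_{v_i}(b)}{\sum_{v\le t}(d_v+1)g_v(b)},\qquad\pi_t=\frac1t\sum_{v\le t}(d_v+1)\,\delta_{(\phi_v,g_v)} .\tag{10}$$
Given $\mathcal F_t$ and $X_{t+1}=b$, the true law of $J_{t+1}$ is the product in (10) with $\phi$ in place of $g$. The degrees therefore cancel in the *regret*
$$\rho_t=\log\frac{P(J_{t+1}\mid\mathcal F_t,X_{t+1})}{Q_t(J_{t+1})}.$$
So $|\rho_t|\le C$ and $\mathbb E[\rho_t\mid\mathcal F_t]=\mathcal R(\pi_t)$, where $\mathcal R$ is Lipschitz for the bounded-Lipschitz norm $\|\cdot\|$ on measures of mass in $[1,m+1]$.

On the tree put $g_{\mathcal G}=w_{\mathcal G}/(d+1)$ and $\pi_{\mathcal G}=\mathbf E[(d+1)\delta_{(\phi_o,g_{\mathcal G})}]$. By (1) the normalising sums equal one, which gives
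$$\mathcal R(\pi_{\mathcal G})=\Psi-\Phi(\mathcal G),\qquad|\Phi(\mathcal G)-\Phi(\mathcal G')|\le C\,\mathbf E|w_{\mathcal G}-w_{\mathcal G'}| .\tag{11}$$

Suppose the scores are frozen at time $t$, and later vertices get a default score. Each step then changes the sum defining $\pi$ by $O(1)$ in norm, so
$$\|\pi_{t'}-\pi_t\|\le C(t'-t)/t\qquad(t'\ge t).\tag{12}$$

*Identifying the constant.* By Jensen's inequality $\Phi(\mathcal G)$ increases with $\mathcal G$. Since $\mathcal G_j^-\subset\mathcal G_j^+$, we have $I^-\ge I^+$ and $U^-\ge U^+$. Lemma 4.5 gives
$$0\le I^--I^+\le2Cs+2\delta(h).$$

For $j\le N$, after rescaling, $\nu_j^+$ is the limit as $R\to\infty$ of the posterior given $\mathcal T_R$ and the colours of the vertices born by $e^{-jh}$. For fixed $R$, the $R$-ball contains no such vertex with probability tending to one as $j\to\infty$. Thus $\Phi\le\Phi_j^+\le\Phi(\mathcal T_R)+o(1)$, and $\Phi_j^+\to\Phi$. The same sandwich shows that $\nu_j^+\to\mathbf P(X_o=\cdot\mid\mathcal T)$ in $L^2$.

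Consequently $I^+\to\Psi-\Phi$ as $N\to\infty$, and
$$\limsup_{N\to\infty}|I^--(\Psi-\Phi)|\le2\delta(h),\qquad\limsup_{j\to\infty}\Phi_j^-\ge\Phi-2\delta(h).\tag{13}$$

*Upper bound.* Write $i_n=\log\big(P(G_n\mid X^n)/P(G_n)\big)$ and $n_j=\lfloor t_jn\rfloor$. For $j<N$, at time $n_j$ give each vertex the score $g_{\mathcal G_j^-}$ evaluated on its ball in $G_{n_j}$. Use the default score if the ball is not tree-like. Freeze the scores until time $n_{j+1}$.

These scores use no colours other than $X^{n_0}$, and by (4) they are regular. By Lemma 4.2, (11), (12) and Azuma's inequality, overwhelmingly
$$\sum_{t=n_0}^{n-1}\rho_t\le n(I^-+Ch).\tag{14}$$
Define a probability law on graphs by
$$Q(G_n)=\sum_{x\in\mathcal X^{n_0}}\mu^{\otimes n_0}(x)\,P(G_{n_0}\mid x)\prod_{t=n_0}^{n-1}Q_t(J_{t+1}),$$
where the scores in each term are computed from $x$. By Markov's inequality, $P(G_n)\ge e^{-hn}Q(G_n)$ outside an event of probability at most $e^{-hn}$. Keeping only the term $x=X^{n_0}$, we get overwhelmingly
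$$i_n\le n(I^-+Cs+Ch).$$

*Lower bound.* Given $G_n$, define a law $Q'(\cdot\mid G_n)$ on colourings as follows. Colour the first $n_0$ vertices independently with law $\mu$. For $j\ge N$ and $s_jn<v\le s_{j+1}n$, colour $v$ with the law $\nu_j^-$ evaluated on its ball in $G_n$, or with $\mu$ if that ball is not tree-like. This uses only colours that have already been assigned.

By (4), the function $-\log\nu_j^-(X_o)\,1\{s_j<x_o\le s_{j+1}\}$ is regular. So overwhelmingly $-\log Q'(X^n\mid G_n)\le n(U^-+Cs+h)$. Markov's inequality gives $P(X^n\mid G_n)\ge e^{-hn}Q'(X^n\mid G_n)$ overwhelmingly. Since $i_n=\log\big(P(X^n\mid G_n)/\mu^{\otimes n}(X^n)\big)$, Lemma 4.5 gives overwhelmingly
$$i_n\ge n\big(H(\mu)-U^--Cs-Ch\big)\ge n\big(I^--Cs-Ch-\delta(h)\big).$$

Take $h$ small and then $N$ large, and use (13). This proves the exponential bound. Convergence of the mean follows because $|i_n|\le Cn$. ∎

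### 4.6 Proof of Theorem 3.1

Write $k_e$ for the in-degree of the parent just before the step that creates $e$. Then
$$\log P(G_n\mid X^n)+m\log(n-1)!=\sum_e\log w_{k_e}(a_e,b_e)-m\sum_{t<n}\log\frac{Z_t(X_{t+1})}{t\,z_{X_{t+1}}}.\tag{15}$$
By Lemma 4.1, outside an event of probability $O(n^{-2})$, all ratios $Z_t(b)/(tz_b)$ with $t\ge\log^2n$ are within any fixed distance of $1$. The last sum is then an arbitrarily small multiple of $n$.

Group the first sum by parents. For fixed $D$, Lemma 4.2 applies to the parents of final in-degree at most $D$. By (3), the resulting limit tends to $\Psi$ as $D\to\infty$. The other parents contribute at most $CY_n/\log D$ in absolute value, where
$$Y_t=\sum_{v\le t}(d_v(t)+1)\log^2(d_v(t)+2).$$

Fix $\kappa\in(\max_a\Gamma_a,1)$. When the above ratios are close enough to $1$, we have $\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le C+\kappa Y_t/t$. The increments are $O(\log^2n)$. Unrolling this recursion from $t=\lceil\log^2n\rceil$ bounds $Y_n$ by $Cn$ plus a sum of martingale differences of size $O((n/t)^\kappa\log^2n)$. Azuma's inequality gives $\mathbb P(Y_n>Cn)=O(n^{-2})$.

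Hence (15) is within $\varepsilon n$ of $n\Psi$ outside an event of probability $O(n^{-2})$. Theorem 2.1 and the Borel–Cantelli lemma give almost sure convergence. Convergence in $L^1$ follows because $0\le-\log P(G_n)\le Cn\log n$. ∎

## 5. Proof of Theorems 3.2 and 3.3

Throughout this section $m\ge2$. The law $Q$ above sums over exponentially many initial colourings. To avoid this, we show that the colours of the high-degree vertices suffice for prediction, and that they can be learned as the network grows.

### 5.1 Colours of hubs suffice

**Lemma 5.1.** *If $\mathcal H\subset\mathcal M$ and both determine $d$, then $\mathbf E|w_{\mathcal M}-w_{\mathcal H}|\le C\,(\Phi(\mathcal M)-\Phi(\mathcal H))^{1/8}$.*

**Proof.** The variables $S_{\mathcal M}$ and $S_{\mathcal H}$ are probability densities, and the second is a conditional expectation of the first. So $\Delta=\Phi(\mathcal M)-\Phi(\mathcal H)$ is their relative entropy. Pinsker's inequality gives $\mathbf E|S_{\mathcal M}-S_{\mathcal H}|\le\sqrt{2\Delta}$.

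The vector $e=g_{\mathcal M}-g_{\mathcal H}$ is bounded and has conditional mean zero given $\mathcal H$. Using its first two copies,
$$\sum_{b,b'}\mu_b\big(\mathbf E[(d+1)e(b)e(b')]\big)^2=\mathbf E\big[(S_{\mathcal M}-S_{\mathcal H})\langle e^{(1)},e^{(2)}\rangle\big]\le C\sqrt\Delta .$$
Keep the terms $b=b'$ and apply the Cauchy–Schwarz inequality. ∎

Call a vertex a *hub* if its in-degree is at least $D$. Explore $T$ from $o$ up to distance $r$, without passing through hubs. Let $\mathcal H$ record $d$, the explored edges with their slots and ranks, the birth and in-edge times of the non-hubs met, and the colours of the hubs met. By the Markov field property, $\mathcal H$ gives the same posterior as the whole uncoloured $r$-ball together with the colours of all its hubs.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $A$ such that, with $r=\lceil A\log D\rceil$, we have $\mathbf E|w_{\mathcal H}-w_{\mathcal T}|\le\varepsilon$ for all large $D$.*

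**Proof.** Fix a small $h$. After rescaling, $\mathcal G_j^-$ sees a *cone*. A vertex at depth $i\ge1$ belongs to the cone if its predecessor does and the joining edge has time at most $e^{-(i-1)h}$. Its record is seen up to that time.

Let $\mathcal C$ consist of the uncoloured cone down to depth $r+1$ and the colours at depth $r+1$. With probability tending to one as $j\to\infty$, $\mathcal G_j^-$ reveals no colour within this depth. The Markov property, (11) and (13) give
$$\Phi(\mathcal C)\ge\limsup_j\Phi_j^-\ge\Phi-2\delta(h).$$

We show that $\mathcal C$ can be simulated from the uncoloured $r$-ball and its hub colours. Condition on the coloured cone down to depth $r$. Let $v$ be at depth $r$, with colour $a$ and with $k$ in-edges by time $u=e^{-(r-1)h}$. Let $P_a$ be the law of the data at depth $r+1$ attached to $v$. These data involve at most $k+m$ edges, so $P_a\ge c^{k+m}P_{a_0}$ for a fixed colour $a_0$.

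Let $p_a$ be the conditional probability that $v$ is not a hub. These events depend only on in-edges after time $u$. They are therefore independent of each other and of the data at depth $r+1$.

In logarithmic time, the in-degree of $v$ plus one dominates a Yule process of rate $c_1=\min_a\min\{\Gamma_a,B_a\}$ started from $k+1$ individuals. At time $1$ each family is geometric with parameter $u^{c_1}$. So $p_a\le(Du^{c_1})^{k+1}$. For $A=2/(c_1h)$ and large $D$, this is less than $c^{k+m}$ for every $k$.

If $v$ is not a hub, draw its data from $P_{a_0}$. If it is a hub, we know $a$ and draw from $(P_a-p_aP_{a_0})/(1-p_a)$. Together with the uncoloured cone down to depth $r$, the result has the same joint law with $X_o$ as $\mathcal C$. Hence $\Phi(\mathcal H)\ge\Phi(\mathcal C)\ge\Phi-2\delta(h)$.

Finally let $\mathcal M=\mathcal T_R\vee\mathcal H$. It agrees with $\mathcal T_R$ when the $R$-ball has no hub. Taking $R$ and then $D$ large makes $\mathbf E|w_{\mathcal M}-w_{\mathcal T}|$ arbitrarily small. Then $\Phi(\mathcal M)-\Phi(\mathcal H)\le3\delta(h)$, and Lemma 5.1 finishes the proof. ∎

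### 5.2 Proof of Theorem 3.2

*The code.* A *table* assigns a positive rational score to each outcome of the exploration. It reads times only through a finite rational grid, and takes a default value outside finitely many shapes. A *program* consists of:

* an alphabet and a positive rational law $\mu'$ on it;
* integers $D,r$, a rational $\eta>0$, and a table;
* a rational vector $\chi'_a$ for each colour $a$;
* labels for an initial segment of vertices $1,\dots,n_0$.

A program reads the network in order. At the times $n_0$ and $n_{i+1}=\lceil(1+\eta)n_i\rceil$ it recomputes all scores from its table, using the labels of hubs in place of their colours. Between these times the scores are frozen. It encodes $G_{n_0}$ verbatim. It encodes each later $J_{t+1}$ by arithmetic coding with the law (10), using $\mu'$ for $\mu$.

A vertex $v>n_0$ gets its label as follows. At each time $t$ with $D/2\le d_v(t)<D$, add $d_v(t)/t$ to a counter $L_v$. At such a time, for each slot of vertex $t+1$ that points to $v$, add to a vector $N_v$ the score of the parent in the cyclically next slot. When $v$ becomes a hub, its label is the $a$ that minimises $|N_v/L_v-\chi'_a|_\infty$.

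For a fixed program each exploration takes constant time. The counters $L_v$ can be updated lazily from harmonic sums. Keeping the partial sums in (10) in binary trees, the program uses $O(n\log n)$ operations, and arithmetic coding adds $o(n)$ bits.

List all programs in a computable order. The encoder tries the first $\lceil\log n\rceil$ of them and abandons any that needs more than $n\log^2n$ operations. It also tries the verbatim code. It sends the index of the best trial and its codeword.

By Kraft's and Markov's inequalities, the length in nats is almost surely at least $-\log P(G_n)-2\log n$ for large $n$. By Theorems 2.1 and 3.1, it remains to show that for each small $\varepsilon>0$ there is almost surely a program with
$$\limsup_{n\to\infty}\frac1n\sum_{t=n_0}^{n-1}\rho_t\le\Psi-\Phi+C\varepsilon .$$
Take $\mu'$ within $\varepsilon$ of $\mu$. By (11) and the martingale law of large numbers, it suffices that $\|\pi_t-\pi_{\mathcal T}\|\le\varepsilon$ for all $t\ge n_0$. Let $\tau$ be the first time this fails. We give the first $n_0$ vertices their true colours and show that $\mathbb P(\tau=\infty)\to1$ as $n_0\to\infty$. Then almost surely some program in the list succeeds.

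*Few labels are wrong.* Suppose the model is separating, and put $\chi_a=\mathbf E[\Xi_ag_{\mathcal T}]$. These vectors are distinct. Indeed, $(\Xi_a-\Xi_{a'})/(d+1)$ is a linear function of $g_{\mathcal T}$. So $\chi_a=\chi_{a'}$ would give $\mathbf E[(\Xi_a-\Xi_{a'})^2/(d+1)]=0$.

Choose $\delta>0$ with $|\chi_a-\chi_{a'}|_\infty\ge4\delta$ for $a\ne a'$, and choose $|\chi'_a-\chi_a|_\infty<\delta$. Let $v$ have colour $a$ and suppose $D/2\le d_v(t)<D$. The slots are conditionally independent, so for $t<\tau$,
$$\mathbb E[N_v(t+1)-N_v(t)\mid\mathcal F_t]=m\sum_b\mu_b\frac{w_{d_v}(a,b)}t\,\frac{\int\phi(b)\,g\,d\pi_t}{\big(\int\phi(b)\,d\pi_t\big)^2}=\frac{d_v}t\big(\chi_a+O(\varepsilon+1/D)\big).$$
The increments of $N_v$ are nonnegative and bounded by $C$. Let $\kappa$, $\varepsilon$ and $1/D$ be small in terms of $\delta$, with $\kappa$ independent of $D$. Then, for each sign and each $b$,
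$$\exp\Big(\kappa\big[\pm\big(N_v(b)-L_v\chi_a(b)\big)-\delta L_v/2\big]\Big)\tag{16}$$
is a supermartingale up to time $\tau$.

A wrong label requires $|N_v(b)-L_v\chi_a(b)|\ge\delta L_v$ for some $b$. At that moment
$$c(D/2-m)\le N_v(b)\le(1+C/\delta)\,|N_v(b)-L_v\chi_a(b)| .$$
So one of the processes (16) reaches $e^{c_2D}$, with $c_2>0$ independent of $D$.

Stop each process when it reaches this level. Sum over vertices, signs and $b$, and subtract $2|\mathcal X|t$. The result is a supermartingale whose increments are bounded in terms of $D$: in one step at most $m$ vertices receive an edge, and every other term changes by $O_D(1/t)$. By Azuma's inequality, at most $3|\mathcal X|e^{-c_2D}t$ labels are wrong at time $t\wedge\tau$. The exceptional probability is exponentially small in $t$, uniformly in $n_0$.

*Wrong labels affect few scores.* Split the wrong hubs according to whether their in-degree exceeds $e^{c_2D/2}$. By (1) and Lemma 4.2, at a time $n_i\le\tau$ their total degree is overwhelmingly at most $Ce^{-c_3D}n_i$, with $c_3>0$ independent of $D$.

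A wrong hub affects only itself and the non-hubs joined to it by a path of at most $r$ non-hubs. Let $g^*_v$ be the table's score computed with the true colours. Then
$$\frac1{n_i}\sum_{v\le n_i}(d_v+1)|g_v-g_v^*|\le C(D+m)^{r+1}e^{-c_3D}.\tag{17}$$

Take $r=\lceil A\log D\rceil$ from Lemma 5.2, applied with accuracy $\varepsilon/10$. For large $D$ the right side of (17) is below $\varepsilon/5$. Choose a table $g^*$ with values in $\mathcal K$ that approximates $g_{\mathcal H}$ so closely that
$$\mathbf E[(d+1)|g^*-g_{\mathcal T}|]\le\varepsilon/5.\tag{18}$$
Tables are regular. So (17), (18) and Lemma 4.2 give $\|\pi_{n_i}-\pi_{\mathcal T}\|\le3\varepsilon/5$. For small $\eta$, (12) then gives $\tau\ge n_{i+1}$.

This induction fails with probability at most $\sum_ie^{-c'n_i}$, where $c'>0$ does not depend on $n_0$. The sum tends to $0$ as $n_0\to\infty$. This proves the separating case.

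*The symmetric model.* Here
$$w_{\mathcal T}(b)=\frac{d+\beta}{m+\beta}\big(1-\theta+\theta q\nu(b)\big),\qquad\Xi_a=\frac{m(d+\beta)}{(m+\beta)^2}\big(1-\theta^2+\theta^2q\nu(a)\big).\tag{19}$$
If reconstruction holds, then by symmetry $\nu(a)\ne\nu(a')$ with positive probability for every $a\ne a'$. The model is then separating. Otherwise $g_{\mathcal T}$ is a function of $d$. A table that reads only $d$ satisfies (18), and the left side of (17) vanishes. ∎

### 5.3 Proof of Theorem 3.3

By Theorem 3.1, the constant in part 1 is $\Phi(\mathcal T)-\Phi(\sigma(d))$. By Lemma 5.1 and (19), it is positive exactly when reconstruction holds.

Put $r^*=1/q-\mathbf E\langle\nu,\nu'\rangle^2$. The quantity $\mathbf E\langle\nu,\nu'\rangle^2-q^{-2}$ is the squared Frobenius norm of the covariance matrix of $\nu$. This gives the last assertion of part 2.

Let $p_t(u,v)=(d_u(t)+\beta)(d_v(t)+\beta)/(t^2(m+\beta)^2)$, and note that $p_t\ge c/t^2$. Given $\mathcal F_t$, the first two slots of vertex $t+1$ point to $(u,v)$ with probability
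$$(1+o(1))\,p_t(u,v)\big(1-\theta^2+\theta^2q\,1\{X_u=X_v\}\big),\tag{20}$$
where the error is uniform in $(u,v)$ and controlled by Lemma 4.1.

*No estimator beats $r^*$.* Fix $\eta>0$. To bound the risk at size $n'$, use the predictor of Section 4.5 with $n=\lceil(1+\eta)n'\rceil$. Put $Y=X^{n_0}$. By the chain rule,
$$\sum_{t=n_0}^{n-1}\mathbb E\,H\big(P(J_{t+1}\in\cdot\mid G_t,Y)\,\big\|\,Q_t\big)=\sum_{t=n_0}^{n-1}\mathbb E\rho_t-I(X^n;G_n\mid Y),$$
where $H(\cdot\|\cdot)$ is relative entropy. Also $I(X^n;G_n\mid Y)\ge I(X^n;G_n)-Csn$. By (13), (14) and Theorem 2.1, the right side is at most $\eta^3n'$ if $h\le\eta$ is small, $N$ is large and $n'$ is large.

So some $t\in[n',n)$ contributes at most $\eta^2$. Let $j$ satisfy $n_j\le t<n_{j+1}$, and let $\nu_u$ be $\nu_j^-$ evaluated at $u$. Up to a mean total variation error $O(h)+o(1)$, the first two slots under $Q_t$ have law (20) with $\langle\nu_u,\nu_v\rangle$ in place of the indicator. Pinsker's inequality gives
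$$\mathbb E\,\frac1{t^2}\sum_{u,v\le t}\big|\mathbb P(X_u=X_v\mid G_t,Y)-\langle\nu_u,\nu_v\rangle\big|\le C\eta .$$
By Lemma 4.2, the minimal risk given $(G_t,Y)$ is therefore at least
$$1/q-\mathbf E\langle\nu_j^-,(\nu_j^-)'\rangle^2-C\eta .$$
By Jensen's inequality this bound remains valid with $\nu_j^+$ in place of $\nu_j^-$. Since $j\ge N-O(1/h)$ and $\nu_j^+\to\nu$, it is at least $r^*-C\eta$ for large $N$. Observing only $G_{n'}$ cannot help, and restricting to $u,v\le n'$ changes the risk by $O(\eta)$. Let $\eta\to0$.

*An efficient estimator attains $r^*$.* Run the trials of Section 5.2 up to time $n'=n-\lceil n^{2/3}\rceil$. For each program with $q$ colours, solve
$$\frac{g_v(b)}{\sum_{b'}g_v(b')}=\frac{1-\theta}q+\theta\,\hat\nu_v(b)$$
and clip the entries of $\hat\nu_v$ to $[0,1]$. Give later vertices the uniform vector. By (17)–(19) and Lemma 4.2, for each $\varepsilon>0$, with probability tending to one some candidate $A(u,v)=\langle\hat\nu_u,\hat\nu_v\rangle$ has mean square error at most $r^*+C\varepsilon$.

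It remains to select a good candidate. The sums $\sum A$ and $\sum A^2$ can be computed in linear time from the first two moments of the $\hat\nu_v$. For $n'\le t<n$, let $(u,v)$ be the first two parents of $t+1$, and consider the bounded variable
$$1\{u,v\le n'\}\,\frac{A(u,v)}{t^2p_t(u,v)} .$$
By (20), Azuma's inequality and a union bound over the candidates, its average over $t$ is
$$\frac1{n^2}\sum_{u,v}A(u,v)\big(1-\theta^2+\theta^2q\,1\{X_u=X_v\}\big)+o(1)$$
in probability, simultaneously for all candidates.

Since $\theta\ne0$, we can estimate every candidate's mean square error up to $o(1)$ and an additive term common to all of them. Choose the candidate with the smallest estimate. The errors are bounded, so its risk has upper limit at most $r^*$. Together with the lower bound, this proves parts 2 and 3. ∎
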